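# Necessary and Sufficient Conditions for Convergence of a Proximal Approach to Composite-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Ackooij, Chu, de Oliveira and Pérez-Aros proposed a proximal method for problems with a constraint $g_0(G(x))\le 0$. They proved that its stability centers accumulate only at critical points when $g_0$ is upper-$C^2$. We determine exactly when this guarantee holds. The outer function $g_0$ is assumed only continuous, and its slopes may come from any locally bounded mapping with closed graph. We give a condition on this pair that is necessary and sufficient for the guarantee to hold for all closed domains, all locally Lipschitz inner mappings, and all locally Lipschitz objectives with a quadratic minorant. With Clarke subgradients, the condition covers every locally Lipschitz function that is quasiconcave or whose negative is Clarke regular. We likewise characterize when globally solved master programs yield a Fréchet-type optimality condition, and when a bundle variant without line search has only critical limit points. That variant handles every semismooth outer function. With finite-difference cuts, whose cost is exponential in the number of arguments of $g_0$, it handles every locally Lipschitz outer function defined on the whole space.

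**Keywords:** Nonsmooth nonconvex optimization, Composite constraints, Proximal methods, Improvement functions, Semismoothness

## 1 Introduction

Many constraints are obtained by applying an expensive outer function to an inner mapping that a solver can handle directly. A natural strategy is to linearize the former and keep the latter. This paper asks for which outer functions that strategy is reliable. We consider

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x):=g_0(G(x))\le 0, \tag{P}$$

where $X\subset\mathbb R^n$ is closed, and $f$ and $G\colon\mathbb R^n\to\mathbb R^m$ are locally Lipschitz. Joint chance constraints are the leading example. There $G$ collects marginal probabilities and $g_0$ is a constant minus a copula.

The method of van Ackooij, Chu, de Oliveira and Pérez-Aros [1], which builds on [2], linearizes $g_0$ at a stability center and computes a stationary point of a regularized master program. Their main result [1, Thm. 8] shows that cluster points of the centers are critical if $g_0$ is upper-$C^2$. This excludes some $C^1$ functions, as well as the maximum of two numbers.

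Related methods rest on similar sufficient conditions. Upper-$C^2$ objectives are treated in [3] and, over nonconvex sets, in [4]. The bundle method of [5] allows upper-$C^1$ or lower-$C^1$ objectives under linear constraints. For a $C^1$ smooth part, proximal gradient methods are analyzed in [6], and Olikier and Waldspurger [7] show that projected gradient descent accumulates at Bouligand stationary points. On the negative side, gradient steps have long been known to stall at convex kinks [8]. We know of no earlier condition that is both necessary and sufficient.

Less regular functions require more information per step. Mifflin [9] treats semismooth problems using a line search. Following Goldstein [10], Grimmer and Jia [11] compute approximate Fritz John points of Lipschitz problems with $X=\mathbb R^n$ by random sampling. Random exploration can also yield directional stationarity [12]. Without randomness, Goldstein stationarity requires exponentially many oracle calls in the dimension [13, 14].

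Our contributions, all under Assumption 1 below, are collected in Theorem 7.

- **The exact range of the method.** For the unmodified algorithm of [1], we characterize the outer functions and oracles for which all limit points are critical on every instance. The class strictly contains the upper-$C^1$ functions and includes non-Lipschitz ones. A second characterization tells when null steps cannot continue forever.
- **Stronger optimality conditions.** Criticality holds with a single slope from the oracle mapping, with no convex hull over slopes. When master programs are solved globally, we characterize when a Fréchet-type condition holds.
- **Removal of the regularity assumption.** We characterize the range of a bundle variant that calls the oracle once per trial point. It includes all semismooth functions, and hence all locally Lipschitz semialgebraic ones. A deterministic but expensive version covers every locally Lipschitz $g_0\colon\mathbb R^m\to\mathbb R$.

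The sufficiency proofs freeze a window of prox-parameters while the center tends to its limit, a device used for $C^1$ functions in [7]. The bundle variant draws on the subgradient accumulation and restarts of [8, 9] and on proximity control as in [5]. The finite-difference cuts approximate gradients of Steklov averages [15].

Section 2 introduces the conditions and the notions of criticality. Section 3 states and analyzes the algorithms. Section 4 checks the conditions on classes of functions, and Section 5 concludes.

**Notation and Terminology.** We write $B(x,r)$ for a closed Euclidean ball, $\mathbb B=B(0,1)$, $[t]_+=\max\{t,0\}$, and $\operatorname{co}$ for the convex hull. The Clarke subdifferential is $\partial$ and the limiting normal cone is $N_X$. Both have closed graph, and the former is locally bounded with compact convex values [16, 17].

## 2 Definitions, Assumptions, and Criticality Conditions

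**Assumption 1**

- **A.1** The function $g_0$ is continuous on an open set $O\subset\mathbb R^m$. The mapping $D\colon O\rightrightarrows\mathbb R^m$ has nonempty values, is locally bounded, and has closed graph in $O\times\mathbb R^m$. At $z\in O$, an oracle returns $g_0(z)$ and an arbitrary element of $D(z)$.
- **A.2** The set $X$ is nonempty and closed.
- **A.3** The function $f$ is locally Lipschitz, and $f(x)\ge-\frac a2\|x\|^2+b$ on $X$ for some $a\ge0$ and $b\in\mathbb R$.
- **A.4** The mapping $G$ is locally Lipschitz on a neighbourhood of $X$, and $G(X)\subset O$.

We regard $(g_0,D)$ as fixed. An *instance* is a triple $(X,f,G)$ satisfying A.2–A.4, in any dimension $n$. The setting of [1] has $g_0$ upper-$C^2$, $D=\partial g_0$, and a finite optimal value.

The next definition describes points at which a slope predicts a first-order decrease that does not occur. Let

$$Z:=\{z\in O:\ g_0(z)\ge0,\ 0\notin D(z)\}.$$

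**Definition 1 (Obstruction)** Let $z\in Z$, $v\in D(z)$ and $\theta,r>0$. A point $w\in O$ is a *$\theta$-obstruction for $(z,v)$ at scale $r$* if

$$\|w-z\|\le r,\qquad \langle v,z-w\rangle\ge\theta r,\qquad g_0(w)\ge g_0(z)-r^2/\theta. \tag{1}$$

It is *hidden* if, in addition, $\langle v',z-w\rangle\ge\theta r$ for some $v'\in D(w)$.

We use four conditions. The first three are required for all $z\in Z$, $v\in D(z)$ and $\theta>0$.

- **(C0)** There are arbitrarily small scales with no hidden $\theta$-obstruction.
- **(C1)** There are arbitrarily small scales with no $\theta$-obstruction.
- **(C2)** At every sufficiently small scale there is no $\theta$-obstruction.
- **(C3)** Whenever $g_0(z)\ge0$ and $v\in D(z)$, there is $C>0$ such that
$$\langle v,z-w\rangle\le C\big(\|w-z\|^2+[g_0(z)-g_0(w)]_+\big)\quad\text{for all $w$ near $z$.}$$

Under (C3), an obstruction at a small scale gives $\theta r\le C(1+1/\theta)r^2$. Hence (C3) ⇒ (C2) ⇒ (C1) ⇒ (C0). Section 4 shows that each implication is strict.

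### 2.1 Improvement function and criticality

Fix $\rho\ge0$. As in [1], the improvement function at $\hat x\in X$ is

$$H(x;\hat x):=\max\{f(x)-\tau(\hat x),\,c(x)\},\qquad \tau(\hat x):=f(\hat x)+\rho[c(\hat x)]_+.$$

A finite set $V\subset\mathbb R^m$ of slopes defines the model

$$H_V(x;\hat x):=\max\Big\{f(x)-\tau(\hat x),\ c(\hat x)+\max_{v\in V}\langle v,G(x)-G(\hat x)\rangle\Big\}. \tag{2}$$

We write $H_v$ when $V=\{v\}$. Note that $H_V(\hat x;\hat x)=H(\hat x;\hat x)=[c(\hat x)]_+$. The master program is

$$\min_{x\in X}\ H_V(x;\hat x)+\frac\mu2\|x-\hat x\|^2. \tag{MP}$$

We call $y\in X$ *stationary* for (MP) if

$$0\in\lambda\,\partial f(y)+(1-\lambda)\,\partial\langle v,G\rangle(y)+\mu(y-\hat x)+N_X(y) \tag{3}$$

for some $v\in\operatorname{co}V$ and $\lambda\in[0,1]$. Here $\lambda=1$ if the first entry of (2) is strictly larger at $y$, and $\lambda=0$ if the second is.

Every local minimizer is stationary, by the sum and chain rules for limiting subgradients [17, Cor. 10.9 and Thm. 10.49]. So is every $y\in X$ from which the objective decreases on $X$ by at most $o(\|x-y\|)$. For a single slope, the stationarity required in [1] implies (3), by Clarke's rule for a maximum.

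**Definition 2 (Criticality)** A point $x\in X$ is *$D$-critical* if, for some $v\in D(G(x))$ and $\lambda\in[0,1]$,

$$0\in\lambda\,\partial f(x)+(1-\lambda)\,\partial\langle v,G\rangle(x)+N_X(x), \tag{4}$$

with $\lambda=1$ if $c(x)<0$ and $\lambda=0$ if $c(x)>0$. It is *Fréchet $D$-critical* if, for some $v\in D(G(x))$,

$$H_v(y;x)\ge H(x;x)-o(\|y-x\|)\quad\text{as } y\to x \text{ in } X.$$

By (3) with $y=\hat x$, Fréchet $D$-critical points are $D$-critical. If $c(x)\ge0$ and $0\in D(G(x))$, then $x$ has both properties.

The criticality of [1] is (4) with $\partial\langle v,G\rangle(x)$ replaced by

$$\mathcal G(x)=\operatorname{cl}\operatorname{co}\Big\{\sum_j v_ju_j:\ v\in\partial g_0(G(x)),\ u_j\in\partial G_j(x)\Big\}.$$

If $D\subset\partial g_0$, then $D$-criticality implies that notion, and it can be strictly stronger. For example, take $g_0(z)=1-|z|$, $G(x)=x$ and $X=\mathbb R$, and let $D$ be the limiting subdifferential. The origin maximizes the constraint violation. It is critical in the sense of [1], but it is not $D$-critical because $D(0)=\{-1,1\}$.

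## 3 Proximal Methods with Improvement Function

A *trial point* is a stationary point $y$ of (MP) such that

$$H_V(y;\hat x)+\frac\mu2\|y-\hat x\|^2\le H(\hat x;\hat x). \tag{5}$$

The descent test is

$$H(y;\hat x)\le H(\hat x;\hat x)-\frac\gamma2\|y-\hat x\|^2. \tag{6}$$

**Algorithm 1 (the method of [1])**

Input: $x^0\in X$, $\mu_{\max}>\mu_0>2a$, $\gamma\in(0,1)$, $\beta>1$, $\rho\ge0$, $\mathtt{Tol}\ge0$. Set $\hat x=x^0$ and $\mu=\mu_0$.

1. Obtain $\hat v\in D(G(\hat x))$.
2. Set $V=\{\hat v\}$ and compute a trial point $y$.
3. If $\|y-\hat x\|\le\mathtt{Tol}$, return $\hat x$.
4. (Serious step.) If (6) holds, set $\hat x\leftarrow y$, choose $\mu\in(2a,\mu_{\max})$, and go to 1.
5. (Null step.) Set $\mu\leftarrow\beta\mu$ and go to 2.

**Algorithm 2 (bundle variant)**

Insert two steps between Steps 4 and 5 of Algorithm 1.

- 4a. Obtain $v'\in D(G(y))$. If $\operatorname{dist}(v',V)\le1/\mu$, go to 5.
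- 4b. Add $v'$ to $V$ and compute a new trial point $y$. If $\|y-\hat x\|\le1/\mu^2$, go to 5. Otherwise go to 4.

Whenever we consider Algorithm 2, we assume that $D$ has convex values. This can be arranged by passing to $\operatorname{co}D$.

Our last variant builds $v'$ from function values.

**Lemma 1** *Let $g_0$ be locally Lipschitz on $\mathbb R^m$. Given $z\ne w$ and an integer $N\ge1$, one can compute from $2mN^{m+1}$ values of $g_0$ a vector $v'$ such that*

$$\operatorname{dist}\big(v',\operatorname{co}\partial g_0(U)\big)\le\frac{4m\ell}N,\qquad \langle v',z-w\rangle\le g_0(z)-g_0(w)+\frac{6m\ell}N\|w-z\|. \tag{7}$$

*Here $U=B(z,(1+\sqrt m)\|w-z\|)$, and $\ell$ is a Lipschitz constant of $g_0$ on $U$, which need not be known.*

*Proof* Put $\eta=\|w-z\|/N$ and $p(t,s)=z+t(w-z)+\eta s$ for $(t,s)\in[0,1]\times[0,1]^m$. Let $v^*$ be the mean of $\nabla g_0(p(t,s))$, which exists by Rademacher's theorem. Then $v^*\in\operatorname{co}\partial g_0(U)$, and

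$$\langle v^*,z-w\rangle=\int_{[0,1]^m}[g_0(z+\eta s)-g_0(w+\eta s)]\,ds\le g_0(z)-g_0(w)+2\ell\sqrt m\,\eta.$$

Integrating in $s_j$ shows that $v_j^*$ is the mean, over the face $s_j=0$, of

$$q_j(t,s)=\big[g_0(p(t,s)+\eta e_j)-g_0(p(t,s))\big]/\eta.$$

This function is $2\ell N$-Lipschitz in $t$ and $2\ell$-Lipschitz in $s$. Let $v_j'$ be its Riemann sum with mesh $N^{-2}$ in $t$ and $N^{-1}$ in the remaining coordinates. Then $\|v'-v^*\|\le2\ell\sqrt m(1+\sqrt m)/N\le4m\ell/N$, and (7) follows. □

**Algorithm 3 (finite-difference cuts)**

Let $g_0$ be locally Lipschitz on $O=\mathbb R^m$ and let $D=\partial g_0$. Run Algorithm 2, taking $v'$ from Lemma 1 with $z=G(\hat x)$, $w=G(y)$ and $N=\lceil\mu\rceil$. If $w=z$, take $v'=\hat v$.

**Remark 1 (The algorithms are well defined.)** By A.3 and $\mu>2a$, (MP) has a global minimizer, and this is a trial point. Moreover, A.3 and (5) give

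$$\Big(\frac\mu2-a\Big)\|y-\hat x\|^2\le[c(\hat x)]_++\tau(\hat x)+a\|\hat x\|^2-b. \tag{8}$$

For fixed $\hat x$ and $\mu$, the trial points thus lie in a compact subset of $X$, so the slopes $v'$ are bounded. The elements of $V$ are more than $1/\mu$ apart. Hence the loop through Steps 4, 4a and 4b is finite.

### 3.1 Convergence Analysis

Unless stated otherwise, $\mathtt{Tol}=0$. We denote the successive centers by $\hat x^\nu$. The *limit points* of a run are the cluster points of $(\hat x^\nu)$ if there are infinitely many centers, and the last center otherwise.

**Lemma 2** *If one center is feasible, so are all later ones. If an infinite sequence of centers has a cluster point, then $\|\hat x^{\nu+1}-\hat x^\nu\|\to0$.*

*Proof* We adapt the argument of [1]. Put $\delta_\nu=\frac\gamma2\|\hat x^{\nu+1}-\hat x^\nu\|^2$. If $c(\hat x^\nu)\le0$, then (6) gives $c(\hat x^{\nu+1})\le0$ and $f(\hat x^{\nu+1})\le f(\hat x^\nu)-\delta_\nu$. From then on, $f(\hat x^\nu)$ is monotone. It converges when the centers have a cluster point, so $\delta_\nu\to0$. If no center is feasible, then $0<c(\hat x^{\nu+1})\le c(\hat x^\nu)-\delta_\nu$, and again $\delta_\nu\to0$. □

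We treat four cases together.

| Case | Method | Condition | Meaning of "critical" |
|---|---|---|---|
| I | Algorithm 1 | (C1) | $D$-critical |
| II | Algorithm 1, trial points globally minimize (MP) | (C2) | Fréchet $D$-critical |
| III | Algorithm 2 | (C0) | $D$-critical |
| IV | Algorithm 3 | none | $D$-critical |

In the next two statements, $\hat x_i\to\bar x$ are centers of one or several runs on the same instance, with the same $\beta,\gamma,\rho,\mu_{\max}$. Repetitions are allowed. We put $\bar z=G(\bar x)$ and $\bar c=c(\bar x)$. After passing to a subsequence, the slopes obtained in Step 1 satisfy $\hat v_i\to\bar v\in D(\bar z)$.

Choose $\varrho>0$ and $L\ge1$ such that $f$ and $G$ are $L$-Lipschitz on $B(\bar x,2\varrho)$ and $\|\hat v_i\|\le L$ for all $i$.

**Lemma 3** *Suppose that $\bar x$ is not critical. There are $\sigma>0$ and an unbounded set $\mathcal M\subset(0,\infty)$, which is a half-line except in Case II, with the following property. For each $M\in\mathcal M$ and all large $i$, every trial point $y$ computed at $\hat x_i$ satisfies*

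*a) $\sigma/M\le\|y-\hat x_i\|\le2L^2/M$ if $\mu\in[M,\beta M]$;*

*b) $\|y-\hat x_i\|\ge\sigma/M$ if $\mu\le\beta M$ and $V=\{\hat v_i\}$.*

*Proof* Since $\hat v_i\in V$, for large $i$ we have

$$H_V(y;\hat x_i)\ge H(\hat x_i;\hat x_i)-L^2\|y-\hat x_i\|\quad\text{whenever }\|y-\hat x_i\|\le\varrho. \tag{9}$$

The right-hand side of (8) is bounded along $(\hat x_i)$. So for large $M$ and $\mu\ge M$, trial points lie in $B(\hat x_i,\varrho)$. Then (5) and (9) give the upper bound in a).

*Cases I, III and IV.* We claim that there is $\sigma_0>0$ with this property: if $\hat x,y\in X\cap B(\bar x,\sigma_0)$, $\operatorname{co}V\subset D(\bar z)+\sigma_0\mathbb B$, and $y$ satisfies (3), then $\mu\|y-\hat x\|>\sigma_0$.

Otherwise, take counterexamples with $\sigma_0=1/l$, and let $y_l,v_l,\lambda_l$ be the corresponding data in (3). Along a subsequence, $v_l\to v\in D(\bar z)$ and $\lambda_l\to\lambda$. We have

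$$\partial\langle v_l,G\rangle(y_l)\subset\partial\langle v,G\rangle(y_l)+L\|v_l-v\|\mathbb B.$$

The proximal terms in (3) tend to zero and the subgradients are bounded, so the normal vectors are bounded too. Passing to the limit gives (4) at $\bar x$. The two entries of (2) tend to $-\rho[\bar c]_+$ and $\bar c$. Thus $\lambda=1$ if $\bar c<0$, and $\lambda=0$ if $\bar c>0$. So $\bar x$ is $D$-critical, and this contradiction proves the claim.

The inclusion $\operatorname{co}V\subset D(\bar z)+\sigma_0\mathbb B$ holds for $V=\{\hat v_i\}$ and large $i$. In Cases III and IV it also holds whenever $\mu\ge M$, provided that $M$ and $i$ are large. Indeed, all slopes added to $V$ come from trial points with the same $\mu$, and these lie within $2L^2/M$ of $\hat x_i$. The inclusion then follows from A.1 and the convexity of $D(\bar z)$, together with (7) in Case IV.

Hence, in both a) and b), either $y\notin B(\bar x,\sigma_0)$ or $\|y-\hat x_i\|>\sigma_0/(\beta M)$. The lower bounds follow with $\sigma=\sigma_0/\beta$, for all large $M$.

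*Case II.* As $\bar x$ is not Fréchet $D$-critical, there are $\sigma_0>0$ and points $u_j\in X\setminus\{\bar x\}$ with $t_j:=\|u_j-\bar x\|\to0$ and

$$H_{\bar v}(u_j;\bar x)\le H(\bar x;\bar x)-\sigma_0t_j.$$

Put $M_j=\sigma_0/(\beta t_j)$ and fix $j$. For large $i$ and all $\mu\le\beta M_j$, continuity shows that the objective of (MP) at $u_j$ is at most $H(\hat x_i;\hat x_i)-\sigma_0t_j/4$. The same bound holds at a global minimizer $y$. By (9), either $\|y-\hat x_i\|>\varrho$ or $L^2\|y-\hat x_i\|\ge\sigma_0t_j/4$. Take $\sigma=\sigma_0^2/(4\beta L^2)$ and $\mathcal M=\{M_j: j\text{ large}\}$. □

**Proposition 4 (Serious steps.)** *In any of Cases I–IV, suppose that the listed condition holds and that $\bar x$ is not critical. Let the run containing $\hat x_i$ use tolerance $\mathtt{Tol}_i$, where $\mathtt{Tol}_i\to0$. Then there is $\bar d>0$ such that, for infinitely many $i$, a serious step of length at least $\bar d$ is taken from $\hat x_i$.*

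*Proof* We claim that some $M\in\mathcal M$ with $M>\mu_{\max}$ has the following property: for infinitely many $i$, Step 5 is never executed at $\hat x_i$ with $\mu\in[M,\beta M]$.

The claim implies the proposition. For these $i$, the parameter $\mu$ starts below $M$ and so never exceeds $\beta M$. By Lemma 3 b), the run does not stop at $\hat x_i$ when $i$ is large. By Remark 1, a serious step therefore occurs. Its length is at least $\min\{\sigma/M,(\beta M)^{-2}\}$, by Lemma 3 b) and Step 4b.

Suppose that the claim is false, and fix a large $M\in\mathcal M$. For all large $i$, Step 5 is executed at $\hat x_i$ with some $\mu_i\in[M,\beta M]$. It is not entered from Step 4b, because $\sigma/M>1/M^2$. So the last trial point $y_i$ violates (6). In Cases III and IV, the associated slope $v_i'$ is also within $1/M$ of $V$.

Pass to a subsequence along which $y_i\to y$ and, where relevant, $v_i'\to v'$. Put $w=G(y)$ and $d=\|y-\bar x\|$. Lemma 3 gives $\sigma/M\le d\le2L^2/M$. Taking limits in (5) and in the negation of (6), we obtain

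$$\max\{f(y)-\tau(\bar x),\ \bar c+\langle\bar v,w-\bar z\rangle\}\le[\bar c]_+-\frac M2d^2, \tag{10}$$

$$\max\{f(y)-\tau(\bar x),\ g_0(w)\}\ge[\bar c]_+-\frac\gamma2d^2.$$

Since $M>\gamma$ and $d>0$, these imply

$$g_0(w)\ge[\bar c]_+-\frac\gamma2d^2. \tag{11}$$

Letting $M\to\infty$ in $\mathcal M$ gives $w\to\bar z$, so (11) shows that $\bar c\ge0$. As $\bar x$ is not critical, $0\notin D(\bar z)$. Thus $\bar z\in Z$.

Set $r=2L^3/M$ and $\theta=\min\{\sigma^2/(8L^3),1\}$. Note that $\theta$ does not depend on $M$. We have $d\le r$ and $\|w-\bar z\|\le r$. By (10),

$$\langle\bar v,\bar z-w\rangle\ge\frac M2d^2\ge\frac{\sigma^2}{2M}\ge2\theta r.$$

By (11), $g_0(w)\ge g_0(\bar z)-r^2/\theta$. So $w$ is a $\theta$-obstruction for $(\bar z,\bar v)$ at scale $r$.

In Case I this happens at every small scale, contradicting (C1). In Case II it happens at arbitrarily small scales, contradicting (C2).

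In Cases III and IV, apply (5) to an element of $V$ within $1/M$ of $v_i'$. In the limit this gives, for large $M$,

$$\langle v',\bar z-w\rangle\ge2\theta r-r/M\ge\theta r.$$

In Case III, $v'\in D(w)$ because $D$ has closed graph. So there is a hidden $\theta$-obstruction at every small scale, contradicting (C0).

In Case IV, let $\ell$ be a Lipschitz constant of $g_0$ near $\bar z$. The limit of (7) gives $\langle v',\bar z-w\rangle\le r^2/\theta+6m\ell r/M$. This is less than $\theta r$ for large $M$, again a contradiction. □

We turn to necessity. The constructions use the following observation. Suppose that $s_k>0$, $\sup_k s_{k+1}/s_k<1$, and $\|p_k\|\le Cs_k$. Then piecewise linear interpolation gives a Lipschitz mapping $P$ on $\mathbb R$ with $P(0)=0$ and $P(s_k)=p_k$. Values at the points $-s_k$ can be prescribed in the same way.

In each construction $X$ is compact, so we may take $a=0$. We start at $x^0=0$ and write $\mu_k=\beta^k\mu_0$.

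**Proposition 5 (Null steps.)** *Condition (C3) holds if and only if no run of Algorithm 1, on any instance, makes infinitely many consecutive null steps.*

*Proof* Assume (C3), and suppose that null steps continue forever at $\hat x$. Then $\mu\to\infty$, and $d=\|y-\hat x\|\to0$ by (8), with $d>0$. Put $z=G(\hat x)$ and $w=G(y)$. For $\mu>\gamma$, (5) and the failure of (6) give $g_0(w)>[g_0(z)]_+-\gamma d^2/2$. Hence $g_0(z)\ge0$. Now (5) and (C3) yield

$$\frac\mu2d^2\le\langle\hat v,z-w\rangle\le C\Big(\|w-z\|^2+\frac\gamma2d^2\Big)=O(d^2),$$

which contradicts $\mu\to\infty$.

Conversely, let (C3) fail at $(z,v)$. Then there are $w_k\to z$, $w_k\ne z$, such that

$$\frac{\langle v,z-w_k\rangle}{d_k^2}\to\infty,\qquad\text{where } d_k:=\Big(\|w_k-z\|^2+\frac2\gamma[g_0(z)-g_0(w_k)]_+\Big)^{1/2}.$$

After passing to a subsequence, $d_{k+1}\le d_k/2$ and $\langle v,z-w_k\rangle\ge\mu_kd_k^2/2$.

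Take $X=\{0\}\cup\{d_k:k\ge0\}$ and $f(x)=-\|v\|x$. Take $G$ Lipschitz with $G(0)=z$ and $G(d_k)=w_k$, and let $\hat v=v$. The point $d_k$ is isolated in $X$, hence stationary. Also $H_v(d_k;0)=g_0(z)-\langle v,z-w_k\rangle$, so (5) holds for $\mu_k$. Finally, $g_0(w_k)>g_0(z)-\gamma d_k^2/2$, so (6) fails for every $k$. □

**Proposition 6 (Stalling.)** *In any of Cases I–III, suppose that the listed condition fails. Then, for any $\mu_0,\beta,\gamma,\rho$, some run on some instance remains forever at a center that is not critical. All its trial points are local minimizers of (MP).*

*Proof* Let the condition fail for $(z,v,\theta)$. Put $c_0=g_0(z)\ge0$ and let the oracle return $\hat v=v$. Choose $K\ge1$ that bounds $D$ near $z$ and satisfies $\gamma K^2/2>1/\theta$. Let $0<\kappa<\theta/K^2$ be small.

In both constructions below, $G(0)=z$. If $G(y)$ is a $\theta$-obstruction at scale $r$ and $\|y\|\ge Kr$, then

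$$H(y;0)\ge c_0-r^2/\theta>c_0-\frac\gamma2\|y\|^2, \tag{12}$$

so $y$ violates (6).

*Cases I and III.* Put $r_k=\kappa/\mu_k$. For small $\kappa$, there is a $\theta$-obstruction $w_k$ at each scale $r_k$. In Case III take it hidden, with slope $v_k'\in D(w_k)$. In Case I put $v_k'=v$. Let $v_k^+=v$, and let $v_k^-$ maximize $\langle\cdot,w_k-z\rangle$ over $\{v,v_k'\}$.

For $x=(s,u,t)\in\mathbb R\times\mathbb R^m\times\mathbb R$, define

$$X=\big(\{0\}\cup\{\pm Kr_k:k\ge0\}\big)\times\mathbb B\times[-1,1],$$
$$f(x)=t-2|s|,\qquad G(x)=z+P(s)+\kappa u,$$

where $P$ is Lipschitz, $P(0)=0$, and $P(\pm Kr_k)=w_k-z+\kappa r_kv_k^\pm$. For small $\kappa$, we have $G(X)\subset O$, and the points

$$y_k^\pm=(\pm Kr_k,\,-r_kv_k^\pm,\,0)$$

belong to $X$. They satisfy $G(y_k^\pm)=w_k$.

Consider (MP) with parameter $\mu_k$, taking $V=\{v\}$ for $y_k^+$ and $V=\{v,v_k'\}$ for $y_k^-$. Its objective is bounded below by

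$$c_0+\langle v_k^\pm,G(x)-z\rangle+\frac{\mu_k}2\|x\|^2.$$

Equality holds at $y_k^\pm$, since the first entry of (2) is at most $-2Kr_k$ there and the second is at least $-Kr_k$. On the slice $s=\pm Kr_k$, this lower bound is minimized at $y_k^\pm$. The slice is relatively open in $X$, so $y_k^\pm$ is a local minimizer of (MP). Its value is at most

$$c_0-\theta r_k+\mu_kK^2r_k^2=c_0-(\theta-\kappa K^2)r_k<c_0.$$

Thus $y_k^\pm$ is a trial point, and it violates (6) by (12).

Algorithm 1 may therefore produce $y_0^+,y_1^+,\dots$. In Algorithm 2, let the oracle return $v_k'$ after $y_k^+$. If this slope is added to $V$, let the next trial point be $y_k^-$, and let the oracle return $v_k'$ again if called. In every case Step 5 follows, so the center never moves.

At the origin, the $(u,t)$-components of (4) read $(1-\lambda)\kappa\tilde v=0$ and $\lambda=0$ for some $\tilde v\in D(z)$. This is impossible because $0\notin D(z)$.

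*Case II.* Take $\theta$-obstructions $w_k$ at small scales $r_k$ with $r_{k+1}\le r_k/2$. For $x=(s,u)\in\mathbb R\times\mathbb R^m$, define

$$X=\{0\}\cup\bigcup_k\Big(\{(Kr_k,0)\}\cup\{(0,u):\|u\|=Kr_k\}\Big),$$
$$f(x)=-2\|x\|,\qquad G(x)=z+P(s)+\kappa u,$$

where $P$ is Lipschitz, $P(0)=0$, and $P(Kr_k)=w_k-z$.

The model $H_v(\cdot;0)$ is at most $c_0-\theta r_k$ at $(Kr_k,0)$. At the other points of $X$ with the same norm, it is at least $c_0-\kappa K^2r_k$, which is larger. For any fixed $\mu$, the point $(Kr_k,0)$ also has a smaller value in (MP) than the origin when $k$ is large. So every global minimizer of (MP) has the form $(Kr_k,0)$, and it violates (6) by (12).

Finally, let $\tilde v\in D(z)$ and $x_k=(0,-Kr_k\tilde v/\|\tilde v\|)$. Then

$$H_{\tilde v}(x_k;0)\le c_0-\min\{2,\kappa\|\tilde v\|\}\,\|x_k\|.$$

Hence the origin is not Fréchet $D$-critical. □

We can now state the main result.

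**Theorem 7 (Convergence)** *Let $(g_0,D)$ satisfy A.1 and let $\mathtt{Tol}=0$. In i)–v), the assertion about an algorithm refers to all its runs on all instances.*

*i) All limit points of Algorithm 1 are $D$-critical if and only if (C1) holds.*

*ii) When trial points globally minimize (MP), all limit points of Algorithm 1 are Fréchet $D$-critical if and only if (C2) holds.*

*iii) Algorithm 1 either stops or makes infinitely many serious steps if and only if (C3) holds.*

*iv) Let $D$ have convex values. All limit points of Algorithm 2 are $D$-critical if and only if (C0) holds.*

*v) If $g_0$ is locally Lipschitz on $\mathbb R^m$, all limit points of Algorithm 3 are $\partial g_0$-critical.*

*In all cases the iterates are well defined, and once a center is feasible all later centers are feasible.*

*Moreover, let $\bar x$ be feasible and $D$-critical. If $c(\bar x)=0$, assume that $0\notin\partial\langle v,G\rangle(\bar x)+N_X(\bar x)$ for every $v\in D(G(\bar x))$. Then there are $v\in D(G(\bar x))$ and $\hat\lambda\ge0$ satisfying the KKT conditions*

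$$\hat\lambda\,c(\bar x)=0,\qquad 0\in\partial f(\bar x)+\hat\lambda\,\partial\langle v,G\rangle(\bar x)+N_X(\bar x).$$

*Proof* Item iii) is Proposition 5. Necessity in i), ii) and iv) is Proposition 6.

For sufficiency, and for v), suppose that a limit point $\bar x$ is not critical. If $\bar x$ is the last center, apply Proposition 4 to the constant sequence $\hat x_i=\bar x$. It gives a further serious step, a contradiction. If $\bar x$ is a cluster point of infinitely many centers, Proposition 4 contradicts Lemma 2.

Well-definedness is Remark 1, and preservation of feasibility is Lemma 2. For the last assertion, the hypotheses force $\lambda>0$ in (4). Divide by $\lambda$ and set $\hat\lambda=(1-\lambda)/\lambda$. □

**Remark 2**

(i) Upper-$C^2$ functions satisfy (C3), as shown below. Hence Theorem 7 contains [1, Thm. 8].

(ii) Proposition 4 also justifies the stopping test. Under the condition of the relevant case, if runs with $\mathtt{Tol}_i\to0$ return points $\hat x_i$, then every cluster point of $(\hat x_i)$ is critical.

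(iii) We have not assumed a finite optimal value. Adding that assumption would not weaken the necessary conditions, provided that $g_0\le0$ somewhere. In each construction one can add to $X$ an isolated feasible point with a large value of $f$.

## 4 Illustrations

### 4.1 Checking the Conditions

Suppose that $g_0$ is locally Lipschitz and $0\notin\partial g_0(z)$. By separation and the mean value theorem [16, Thm. 2.3.7], there is a vector $e$ such that

$$\langle v,e\rangle\ge1\ \text{ for all }v\in\partial g_0(z),\qquad g_0(w+te)\ge g_0(w)+t \tag{13}$$

for all $w$ near $z$ and all small $t\ge0$.

**Proposition 8** *Let $g_0$ be locally Lipschitz, and let $D\subset\partial g_0$ satisfy A.1.*

*i) If $g_0$ is upper-$C^2$, then (C3) holds.*

*ii) If $-g_0$ is Clarke regular, in particular if $g_0$ is $C^1$ or upper-$C^1$, then (C2) holds.*

*iii) If $O$ is convex, $g_0$ is quasiconcave and $D=\partial g_0$, then (C2) holds.*

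*iv) If $g_0$ is semismooth, then (C0) holds.*

*Proof* i) Rearrange the local inequality $g_0(w)\le g_0(z)+\langle v,w-z\rangle+C\|w-z\|^2$ of [3, Prop. 3.2].

ii) Regularity gives $g_0(w)\le g_0(z)+\langle v,w-z\rangle+o(\|w-z\|)$ for $v\in\partial g_0(z)$. An obstruction would yield $-r^2/\theta\le-\theta r+o(r)$, which fails for small $r$.

iii) Let $g_0(w')>g_0(z)$. At differentiability points $z'$ near $z$, quasiconcavity gives $\langle\nabla g_0(z'),w'-z'\rangle\ge0$. Taking limits and convex combinations, $\langle v,w'-z\rangle\ge0$ for all $v\in\partial g_0(z)$. If $w$ is an obstruction at a small scale $r$, then by (13) this applies to $w'=w+2r^2e/\theta$. It gives $\theta r\le2r^2\langle v,e\rangle/\theta$, which fails for small $r$.

iv) Semismoothness implies $g_0(w)-g_0(z)-\langle v',w-z\rangle=o(\|w-z\|)$, uniformly over $v'\in\partial g_0(w)$ [18]. This excludes hidden obstructions at small scales, as in ii). □

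Item iv) covers convex functions and their differences. It also covers locally Lipschitz semialgebraic functions and, more generally, tame ones, since these are semismooth [19].

**Example 1 (The conditions are distinct.)** Take $m=2$ and $D=\partial g_0$.

- The $C^1$ function $z_2+|z_1|^{3/2}$ satisfies (C2). It violates (C3) at the origin along $w=(t,-t^{3/2})$, $t\downarrow0$.
- Let $\psi(t)=\sin^2(\log\log(1/t))$ and $g_0(z)=z_2-|z_1|\psi(|z_1|)$ for $|z_1|<1/2$, with $g_0(0,z_2)=z_2$. This function is $C^1$ off the axis $z_1=0$, and $\partial g_0=[-1,1]\times\{1\}$ on that axis. Uniformly for $|t|\le r$, we have $|t|\psi(|t|)=|t|\psi(r)+o(r)$. At scales with $\psi(r)=1$, the argument of Proposition 8 ii) applies on the axis, so (C1) holds. At small scales with $\psi(r)=0$, the point $(-r/2,r/4)$ is a $\frac14$-obstruction for $z=0$ and $v=(1,1)$. So (C2) fails.
- The convex function $\max\{z_1,z_2\}$ satisfies (C0). For $z=0$ and $v=(1,0)$, the point $(-r,0)$ is a $1$-obstruction at every scale $r$. So (C1) fails.

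**Example 2 (A non-Lipschitz outer function.)** Let $g_0(z)=1-\sum_j|z_j|^{1/2}$ and $I(z)=\{j:z_j=0\}$. If $I(z)=\emptyset$, let $D(z)$ consist of the normalized gradient. Otherwise, let it consist of all unit vectors supported on $I(z)$. Then A.1 holds.

At smooth points there are no obstructions at small scales, by differentiability. At the other points, the first two inequalities of (1) imply $g_0(w)\le g_0(z)-\sqrt{\theta r}+O(r)$, which contradicts the third for small $r$. Hence (C2) holds.

### 4.2 Failure with Convex Master Programs

Proposition 6 uses disconnected sets and, in Cases I and III, an unfavourable choice of local minimizers. For Clarke subgradients, (C1) remains necessary without either feature.

**Proposition 9** *Let $g_0$ be locally Lipschitz, let $D=\partial g_0$, and suppose that (C1) fails. Then there is an instance with $X=[-1,1]^2$ and $f$ linear on which a run of Algorithm 1 never leaves the origin. Every master program of this run is a strongly convex quadratic program. The origin is not critical even in the sense of [1].*

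*Proof* Let (C1) fail for $(z,v,\theta)$, and put $\bar e=e/\langle v,e\rangle$, with $e$ from (13). For small $t>0$, take a $\theta$-obstruction $w$ at scale $4t/\theta$. Then $\alpha:=\langle v,z-w\rangle\ge4t$ and $\alpha=O(t)$. The point $w(t)=w+(\alpha-2t)\bar e$ satisfies

$$\langle v,w(t)-z\rangle=-2t,\qquad \|w(t)-z\|=O(t),\qquad g_0(w(t))\ge g_0(z).$$

The last inequality holds because (13) gains at least $2t/\langle v,e\rangle$, while (1) loses only $O(t^2)$.

Take a small $\kappa>0$ and put $t_k=\kappa^2/\mu_k$. Let $P\colon\mathbb R\to v^\perp$ be Lipschitz, with $P(0)=0$ and $P(t_k)=w(t_k)-z+2t_k\bar e$, and constant outside $[0,t_0]$. Define

$$f(x)=-\kappa(x_1+x_2),\qquad G(x)=z-\kappa(x_1+x_2)\bar e+P(\kappa x_1).$$

With $\hat v=v$, the model at the origin is $g_0(z)-\kappa(x_1+x_2)$. The unique trial point for $\mu_k$ is $(\kappa/\mu_k)(1,1)$. Its image under $G$ is $w(t_k)$, so it violates (6).

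The second coordinate of $\nabla f(0)$ is $-\kappa$. That of every element of $\mathcal G(0)$ is at most $-\kappa/\langle v,e\rangle$. Since $N_X(0)=\{0\}$, the origin is not critical in the sense of [1]. □

### 4.3 Joint Chance Constraints

Let $\xi$ have marginal distribution functions $F_j$ and copula $\mathsf C$. The constraint $\mathbb P(\xi\le h(x))\ge p$ has the form (P), with $G_j=F_j\circ h_j$ and $g_0=p-\mathsf C$. To verify the upper-$C^2$ property, [1] assumes locally $C^{1,1}$ distribution functions and positive marginal densities.

Every copula is Lipschitz [20], and extends to $\mathbb R^m$ by composition with the projection onto the unit cube. Suppose only that A.2 and A.3 hold, that the $F_j$ and $h_j$ are locally Lipschitz, and that exact values and Clarke subgradients of $g_0$ are available. Theorem 7 then gives critical limit points:

- for Algorithm 1, if $\mathsf C$ is Clarke regular near $G(X)$;
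- for Algorithm 2, if $\mathsf C$ is semismooth there;
- for Algorithm 3, with any copula.

The comonotone copula $\min\{z_1,z_2\}$ violates (C1) at $(t,t)$ for $0<t\le p<1$, by the computation in Example 1. It is semismooth, so Algorithm 2 covers it.

## 5 Conclusion

Under Assumption 1, the upper-$C^2$ hypothesis of [1] can be replaced by (C1) without changing the algorithm, and no weaker hypothesis on $(g_0,D)$ guarantees critical limit points on all instances. Conditions (C2), (C3) and (C0) play the same role for Fréchet criticality under global solves, finiteness of consecutive null steps, and the bundle variant. Finite-difference cuts extend the guarantee to every locally Lipschitz outer function on $\mathbb R^m$, at a cost that restricts their use to small $m$. Like [1, Thm. 8], these results describe limit points when they exist. They do not give rates or convergence of the whole sequence.
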